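\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf A Newton method with a mesh- and voltage-independent step count for one-constant liquid crystal director models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill\\
{\bf Abstract.}
A good preconditioner controls the cost of one Newton step for a liquid crystal director model. It controls neither the number of steps nor the equilibrium that is reached. This paper addresses both. We consider the one-constant elastic energy on any mesh with nonnegative edge weights, with a prescribed field of fixed direction and anchoring in the closed hemisphere about that direction. A Lagrange--Newton continuation method comes within a factor $1+\eps$ of the global minimum of the energy after $34\ln(8/\eps)+O(\log\log(8/\eps))$ saddle point solves. The constants are absolute: they do not depend on the mesh, the space dimension, the anchoring or the field strength. For the standard one-dimensional model coupled to the electric potential, $O(\log^2(1/\eps))$ solves suffice for every mesh and every voltage, including the switching threshold, with a constant that depends only on the dielectric parameter. For full electrostatics in two or three dimensions with arbitrary anchoring, a bound of the same form holds under a strengthened version of the usual positivity assumption on the leading block. Its constant also depends on the margin in that assumption.

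\noindent\hrulefill

\section{Introduction}

The local orientation of a nematic liquid crystal is described by a unit vector $n$, called the director. Write $n=(x;w)$, where $w$ is the component normal to the plates of the cell. The standard test model \cite{RG} is based on the functional
\begin{equation}\label{model}
\cF[n,U]=\frac12\int_0^1\Big[\,|n_z|^2-\hat\alpha^2(\hat\beta+w^2)U_z^2\,\Big]dz .
\end{equation}
Here $U$ is the electric potential, with $U(0)=0$ and $U(1)=1$, $\hat\alpha>0$ is the scaled voltage, and $\hat\beta>0$ is a dielectric parameter. The director is prescribed at both ends. In the twisted cell, $n(0)=(1;0;0)$ and $n(1)=(0;1;0)$. The ground state minimizes $\max_U\cF[n,U]$ over unit vector fields; see \cite{Gartland}. Below a critical voltage it has $w=0$, and above that voltage it switches to one of two tilted states.

After discretization by piecewise linear elements, each step of the Lagrange--Newton method requires a solve with a double saddle point matrix
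\begin{equation}\label{dsp}
\begin{pmatrix}A&B^T&C^T\\ B&0&0\\ C&0&-D\end{pmatrix}.
\end{equation}
Ramage and Gartland \cite{RG} treated these systems by a preconditioned nullspace method. Beik and Benzi \cite{BB1,BB2} introduced block diagonal and block triangular preconditioners. In \cite{MSA}, Makhdomi, Salkuyeh and Ahmadnasab proposed a two-parameter block preconditioner and observed iteration counts that are insensitive to the mesh and to the voltage. For further recent work, see \cite{Berg}.

The purpose of this work on preconditioning is to compute the ground state at a cost that scales well. For that, the number of Newton steps must also be bounded, and the iteration must not settle on an unstable equilibrium. The usual local theory cannot give a bound that is uniform in the voltage, since \eqref{dsp} is singular at the switching point. Moreover, the analysis in \cite{MSA}, like much of the earlier work, assumes that $A$ is symmetric positive definite (SPD). This fails at every tilted equilibrium of the twisted cell: the Lagrangian is quadratic in $w$ with no linear term, so stationarity says that $(0;w)$ is a null vector of $A$.

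Several approaches to the nonlinear problem are known. Gartland and Ramage \cite{GR} proved local quadratic convergence of a renormalized Newton method. Adler et al.\ \cite{AEMM} combined Newton's method with trust regions and nested iteration. The projection method of Alouges \cite{Alouges,Bartels} and Riemannian trust-region methods converge globally, but are only guaranteed to reach stationary points; see \cite{BBPS}. If the problem is replaced by a semidefinite relaxation, the standard interior point bound \cite{NN} is $O(\sqrt l\,)$ steps per digit for $l$ nodes. For certain scalar problems with M-matrices, Vladu \cite{Vladu} lowered this to $O(l^{1/3})$, up to logarithms. We know of no published bound for reaching the ground state that is uniform in both the mesh and the voltage.

In this work, we prove such a bound. The main results are as follows.
\begin{enumerate}
\item Suppose that the field is prescribed and has a fixed direction, that the anchoring lies in the closed hemisphere about this direction, and that the edge weights are nonnegative. Then $34\ln(8/\eps)+O(\log\log(8/\eps))$ Newton steps give the global minimum of the energy to relative accuracy $\eps$ (Theorem~\ref{th2}). At every step $A$ is SPD and $BB^T=I$. With inexact solves, the total work is nearly linear in the size of the mesh (Theorem~\ref{th3}).
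\item For the coupled model \eqref{model} with $w(0),w(1)\ge0$, the number of linear solves is $O(\kappa\log^2(\kappa/\eps))$, where $\kappa=1+9/\hat\beta$. This holds for all meshes and all voltages (Theorem~\ref{th4}).
\item For full electrostatics and arbitrary anchoring, a bound of the same form holds if some equilibrium satisfies condition \eqref{margin}, which is stronger than $A\succ0$ (Theorem~\ref{th5}).
\end{enumerate}
It is essential that the hemisphere is closed. Planar anchoring lies on its boundary, and this is the case in which the bifurcation occurs.

Several ingredients are classical. The quantity $s$ in \eqref{inverse} is, up to a constant factor, the one in the maximum principle of J\"ager and Kaul \cite{JK}. The convexity of the energy on a hemisphere, and the device of dividing by a positive component, underlie uniqueness theorems such as those of Sandier and Shafrir \cite{SS} and Ignat et al.\ \cite{INSZ}. Our multiplier is a nodewise analogue of the shift in Noda's iteration \cite{Noda}. Newton methods controlled in a maximum norm were used for matrix scaling in \cite{CMTV}, with box-constrained subproblems. Step 4 in the proof of Theorem~\ref{th1} is modeled on the invariance of BMO martingales under a change of measure \cite{Kazamaki}. The new point is Theorem~\ref{th1} itself. With a suitable multiplier, update and residual norm, Newton's method converges quadratically with absolute constants on every graph.

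Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_2$ is the spectral norm, and $(x;y)$ denotes stacked vectors. The symbols $\succ$ and $\succeq$ refer to the ordering of symmetric matrices. Products, absolute values and inequalities of functions on the nodes are understood node by node. Arithmetic is exact.

The paper is organized as follows. Section~\ref{sec2} defines the Newton step, and Section~\ref{sec3} analyzes its residual. Section~\ref{sec4} selects the continuation parameters and proves the global bound. Section~\ref{sec5} treats the coupling with the potential. Section~\ref{sec6} contains concluding remarks.

\section{The new Newton iteration}\label{sec2}

Let the nodes of a finite graph be divided into a set $\cI$ of $l$ free nodes and a set $\cJ$ of anchored nodes. The edges carry weights $a_{ij}=a_{ji}\ge0$, and every free node is joined to $\cJ$ by a path of positive weights. For linear finite elements, the numbers $-a_{ij}$ are the off-diagonal entries of the stiffness matrix. The sign condition holds on every one-dimensional mesh and on simplicial meshes without obtuse dihedral angles. Put $(Kv)_i=\sum_j a_{ij}(v_i-v_j)$.

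A \emph{field} assigns a vector in $\R^{d+1}$ to each node, where $d\ge1$. We write $n_i=(x_i;w_i)$ with $x_i\in\R^d$, and $e=(0;1)$. Let $M_i\succeq0$ be matrices with $M_ie=0$, and define
\begin{equation}\label{energy}
\|v\|^2=\sum_{\{i,j\}}a_{ij}|v_i-v_j|^2+\sum_i v_i^TM_iv_i,\qquad \cE(n)=\tfrac12\|n\|^2 .
\end{equation}
An applied field along $e$ corresponds to $d=2$ and $M_i=V_i(I-ee^T)$ with $V_i\ge0$. The energy is then measured from the uniform state $n=e$.

Unit vectors $g_j$ with $e^Tg_j\ge0$ are given for $j\in\cJ$. A field of unit vectors is \emph{admissible} if it equals $g$ on $\cJ$, and $\cE_*$ denotes the minimum of $\cE$ over admissible fields. We shall use the \emph{folding map} $(x;y)\mapsto(x;|y|)$, where $y$ may have any dimension. It preserves lengths and does not increase distances. In particular, there is a minimizer $n^*$ with $w^*\ge0$.

A field of unit vectors is \emph{positive} if $w_i>0$ at every node. It need not be admissible. For a positive field $n$, we choose the multiplier that makes the last component of the equilibrium equation hold exactly:
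\begin{equation}\label{mult}
\lambda_i=-\frac{(Kw)_i}{w_i},\qquad (\sA v)_i=(Kv)_i+\lambda_iv_i+M_iv_i,\qquad i\in\cI .
\end{equation}
Let $A$ be the matrix of $\sA$ on fields that vanish on $\cJ$, and let $(Bv)_i=n_i^Tv_i$ for $i\in\cI$. Thus $A$ is the Hessian of the Lagrangian, and $BB^T=I$. Given increments $v_j\perp n_j$ on $\cJ$, the Newton system is
\begin{equation}\label{newton}
\begin{pmatrix}A&B^T\\B&0\end{pmatrix}\begin{pmatrix}v\\y\end{pmatrix}=\begin{pmatrix}f\\0\end{pmatrix},
\qquad f_i=-(\sA n)_i+\sum_{j\in\cJ}a_{ij}v_j .
\end{equation}

We work with the scaled increment $\xi=v/w$. Define
\[
c_{ij}=a_{ij}w_iw_j,\qquad (\Delta\xi)_i=\sum_jc_{ij}(\xi_i-\xi_j),\qquad N_i=w_i^2M_i,
\]
\[
\cQ(\xi)=\sum_{\{i,j\}}c_{ij}|\xi_i-\xi_j|^2+\sum_i\xi_i^TN_i\xi_i .
\]
For a real function $f$ on $\cI$, let $Gf$ be the solution of $\Delta u=f$ on $\cI$ with $u=0$ on $\cJ$. The residual of $n$ is measured by
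\begin{equation}\label{resid}
R_i=w_i(\sA n)_i,\qquad \rho_i=\dist(R_i,\R n_i),\qquad \eta(n)=\max_i\,(G\rho)_i,\qquad \Sigma(n)=\sum_{i\in\cI}\rho_i .
\end{equation}
Note that $e^TR_i=0$, and that $\rho_i$ would be the same for any other multiplier.

\begin{lemma}\label{l1}
Let $n$ be a positive field.
\begin{enumerate}
\item For every field $\xi$, we have $w\,\sA(w\xi)=\Delta\xi+N\xi$ on $\cI$. The matrix $A$ is SPD, and \eqref{newton} has a unique solution.
\item The operator $G$ preserves nonnegativity. If $\Delta u\ge f$ on $\cI$ and $u\ge0$ on $\cJ$, then $u\ge Gf$.
\item If $\tilde n$ is a field of unit vectors that equals $n$ on $\cJ$, then
\begin{equation}\label{gap}
\cE(n)\le\cE(\tilde n)+2\,\Sigma(n)/\min_i w_i^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{mult}, $(K(w\xi))_i+\lambda_iw_i\xi_i=\sum_ja_{ij}w_j(\xi_i-\xi_j)$, which gives the identity. If $v=w\xi$ vanishes on $\cJ$, it follows that $v^TAv=\cQ(\xi)$. This is positive for $v\neq0$, because every free node is joined to $\cJ$. Since $B$ has full row rank, \eqref{newton} is nonsingular.

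The restriction of $\Delta$ to $\cI$ is SPD with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative, and the second statement follows.

For any two fields of unit vectors that agree on $\cJ$, and for any choice of multipliers in $\sA$, the relation $2n_i^T(\tilde n_i-n_i)+|\tilde n_i-n_i|^2=0$ gives
\begin{equation}\label{lagr}
\cE(\tilde n)-\cE(n)=\sum_{i\in\cI}(\sA n)_i^T(\tilde n_i-n_i)+\tfrac12(\tilde n-n)^TA(\tilde n-n).
\end{equation}
Since $e^TR_i=0$, we have $|n_i^TR_i|\le|x_i||R_i|$, and hence $\rho_i\ge w_i|R_i|$. Therefore $|(\sA n)_i|\le\rho_i/w_i^2$, and \eqref{gap} follows from \eqref{lagr}.
\end{proof}

It remains to return $n+v$ to the sphere. We do not normalize it. At each node, for $\xi\perp n$, we set
\begin{equation}\label{update}
s=\sqrt{1+|\xi|^2}-1,\qquad \zeta=\xi-se,\qquad \omega=\frac1{1-e^T\zeta},\qquad n^+=n+w\,\omega\,\zeta .
\end{equation}
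This agrees with $n+v$ to first order. Geometrically, it moves $n$ along a geodesic of the hyperbolic metric $|dn|/w$ on the hemisphere.

\begin{lemma}\label{l2}
The vector $n^+$ in \eqref{update} has unit length, and $w^+=\omega w>0$. Conversely, any two unit vectors $n,n^+$ with $w,w^+>0$ are related by \eqref{update}, with
\begin{equation}\label{inverse}
s=\frac{|n^+-n|^2}{2ww^+},\qquad \xi=\frac{n^+-n}{w^+}+se .
\end{equation}
\end{lemma}

\begin{proof}
We have $1-e^T\zeta=\sqrt{1+|\xi|^2}-e^T\xi>0$ and $w^+=w(1+\omega e^T\zeta)=\omega w$. Since $n^T\zeta=-sw$,
\[
|n^+|^2-1=w^2\omega^2\big(|\zeta|^2-2s(1-e^T\zeta)\big)=w^2\omega^2\big(|\xi|^2-2s-s^2\big)=0 .
\]
For the converse, put $\zeta=(n^+-n)/w^+$. Then $n^T\zeta=-sw$, $e^T\zeta=1-w/w^+$ and $|\zeta|^2=2sw/w^+$. Hence $n^T\xi=0$, $|\xi|^2=2s+s^2$ and $\omega=w^+/w$, as required.
\end{proof}

We can now state one step of the method.

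\medskip
\noindent\textbf{Algorithm 1.} \textit{Newton step at a positive field $n$, with given $\xi_j\perp n_j$ on $\cJ$}\\[1mm]
1. Compute $\lambda$ from \eqref{mult};\\
2. Solve \eqref{newton} with $v_j=w_j\xi_j$ on $\cJ$, and set $\xi_i=v_i/w_i$ on $\cI$;\\
3. Compute $n^+$ from \eqref{update} at all nodes.

\section{Residual analysis of the Newton step}\label{sec3}

We allow the linear system to be solved inexactly. By Lemma~\ref{l1}, the step then satisfies
\begin{equation}\label{scaled}
\Delta\xi+N\xi+R+\nu n=r\quad\text{on }\cI,\qquad n_i^T\xi_i=0\quad\text{at all nodes},
\end{equation}
where $\nu$ is a real function. An exact solve has $r=0$.

\begin{theorem}\label{th1}
Let $n$ be a positive field, let $\xi$ satisfy \eqref{scaled}, and let $n^+$ be given by \eqref{update}. Put $\varsigma=\max_i(G|r|)_i$. Suppose that
\[
\eta(n)+\varsigma\le\eta\le\tfrac1{50},\qquad \max_{j\in\cJ}|\xi_j|\le\delta\le\tfrac3{100},
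\]
and let $\sigma=\eta+\delta$. Then $|\xi|\le\sigma$ and $w^+\ge w/1.052$ at all nodes, and
\begin{equation}\label{quad}
\eta(n^+)\le3(\sigma^2+4\sigma\eta+\varsigma).
\end{equation}
If $r=0$, then also
\begin{equation}\label{aux}
\Sigma(n^+)\le4\cQ(\xi)+4\sigma\Sigma(n),\qquad \|n^+\|\le1.06\,\|n\|+1.2\,\cQ(\xi)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
For $i\in\cI$, put
\[
\bar\rho_i=\rho_i+|r_i|,\qquad Q_i=\sum_jc_{ij}|\xi_i-\xi_j|^2+2\xi_i^TN_i\xi_i,\qquad F_i=Q_i+2\sigma\bar\rho_i+|r_i| .
\]
By assumption, $G\bar\rho\le\eta$.

\medskip
\noindent\textbf{Step 1: the size of the increment.}
Since $\xi_i\perp n_i$, Eq.~\eqref{scaled} gives
\begin{equation}\label{test}
|\xi_i^T(\Delta\xi)_i+\xi_i^TN_i\xi_i|\le|\xi_i|\,\bar\rho_i .
\end{equation}
By the Cauchy--Schwarz inequality, $\xi_i^T(\Delta\xi)_i\ge|\xi_i|(\Delta|\xi|)_i$. Hence $(\Delta|\xi|)_i\le\bar\rho_i$ if $\xi_i\ne0$. If $\xi_i=0$, then $(\Delta|\xi|)_i\le0$. Lemma~\ref{l1} now gives $|\xi|\le\delta+G\bar\rho\le\sigma\le1/20$.

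As a function of $\xi\in\R^{d+1}$, the quantity $s$ has gradient $\xi/\sqrt{1+|\xi|^2}$, and its Hessian lies between $0$ and $I$. Also $\omega^{\pm1}\le\sqrt{1+\sigma^2}+\sigma$. Consequently,
\begin{equation}\label{num}
\omega_i^{\pm1}\le1.052,\qquad |\zeta_i|\le1.025\,\sigma,\qquad |\omega_i\zeta_i|\le0.054,\qquad |\zeta_i-\zeta_j|\le1.05\,|\xi_i-\xi_j| .
\end{equation}
Expanding $s_j$ about $\xi_i$ and using \eqref{test}, we also obtain
\begin{equation}\label{Ds}
|(\Delta s)_i|\le|\xi_i^T(\Delta\xi)_i|+\tfrac12\sum_jc_{ij}|\xi_i-\xi_j|^2\le\sigma\bar\rho_i+\tfrac12Q_i .
\end{equation}

\medskip
\noindent\textbf{Step 2: the new residual.}
Let $T_i=I+\omega_i\zeta_ie^T$. Then $T_in_i=n_i^+$ and $\|T_i\|_2\le1.054$. Moreover, $T_i$ fixes every vector orthogonal to $e$, in particular $R_i$ and $N_i\xi_i$. The definition of $\omega$ gives
\begin{equation}\label{key}
\omega_i-\omega_j=\omega_i\omega_j\,e^T(\zeta_i-\zeta_j),\qquad
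\omega_i\zeta_i-\omega_j\zeta_j=\omega_jT_i(\zeta_i-\zeta_j).
\end{equation}
Apply the old operator $\sA$ to $n^+=n+w\omega\zeta$. By Lemma~\ref{l1}, \eqref{key} and $N_ie=0$, we have $w_i(\sA n^+)_i=T_iz_i$, where
\[
z_i=R_i+\omega_iN_i\xi_i+\sum_jc_{ij}\omega_j(\zeta_i-\zeta_j).
\]
Write $\omega_j=\omega_i-(\omega_i-\omega_j)$ and use \eqref{scaled}. This yields
\begin{equation}\label{z}
z_i=(1-\omega_i)R_i+\omega_ir_i-\omega_i\nu_in_i-\omega_i(\Delta s)_i\,e-\sum_jc_{ij}(\omega_i-\omega_j)(\zeta_i-\zeta_j).
\end{equation}
Since $\rho_i^+$ does not depend on the multiplier, and $T_in_i=n_i^+$,
\[
\rho_i^+=\omega_i\dist(T_iz_i,\R n_i^+)\le1.054\,\omega_i\dist(z_i,\R n_i).
\]
We have $|1-\omega_i|=\omega_i|e^T\zeta_i|\le1.025\,\sigma\omega_i$. By \eqref{num} and \eqref{key}, the last sum in \eqref{z} has length at most $1.16\,\omega_iQ_i$. Together with \eqref{Ds}, this gives
\begin{equation}\label{point}
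\rho_i^+\le1.054\,\omega_i^2\big(2.025\,\sigma\bar\rho_i+|r_i|+1.66\,Q_i\big)\le1.8\,\omega_i^2F_i .
\end{equation}

\medskip
\noindent\textbf{Step 3: a supersolution for the old weights.}
By \eqref{test},
\[
(\Delta|\xi|^2)_i=2\xi_i^T(\Delta\xi)_i-\sum_jc_{ij}|\xi_i-\xi_j|^2\le2\sigma\bar\rho_i-Q_i .
\]
Therefore the function $\psi=\sigma^2-|\xi|^2+4\sigma G\bar\rho+G|r|$ satisfies $\Delta\psi\ge F$ on $\cI$. At all nodes,
\begin{equation}\label{psi}
0\le\psi\le\sigma^2+4\sigma\eta+\varsigma\le0.0265 .
\end{equation}

\medskip
\noindent\textbf{Step 4: a supersolution for the new weights.}
The number $\eta(n^+)$ is defined through the operators $\Delta^+$ and $G^+$ with weights $c_{ij}\omega_i\omega_j$. Put $u=\psi-\psi^2\ge0$, $\theta_{ij}=\omega_j/\omega_i$ and $\psi_{ij}=\psi_i-\psi_j$. Then $u_i-u_j=(1-2\psi_i)\psi_{ij}+\psi_{ij}^2$. Completing the square gives
\[
\theta_{ij}(u_i-u_j)\ge(1-2\psi_i)\psi_{ij}-\frac{(\theta_{ij}-1)^2}{4\theta_{ij}} .
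\]
By \eqref{key} and \eqref{num},
\[
\frac{(\theta_{ij}-1)^2}{4\theta_{ij}}=\frac{\omega_i\omega_j}{4}\big(e^T(\zeta_i-\zeta_j)\big)^2\le0.31\,|\xi_i-\xi_j|^2 .
\]
Multiplying by $c_{ij}$ and summing over $j$, we find
\[
\omega_i^{-2}(\Delta^+u)_i\ge(1-2\psi_i)F_i-0.31\,Q_i\ge0.6\,F_i .
\]
By \eqref{point}, $\Delta^+(3u)\ge\rho^+$ on $\cI$. Lemma~\ref{l1} gives $G^+\rho^+\le3u\le3\psi$, and \eqref{quad} follows from \eqref{psi}.

\medskip
\noindent\textbf{Step 5: the bounds \eqref{aux}.}
The first follows by summing \eqref{point}, since $\sum_{i\in\cI}Q_i\le2\cQ(\xi)$ and $1.8\,\omega_i^2\le2$. For the second, put $\chi=\omega\zeta$. By \eqref{num} and \eqref{key}, $|\chi_i-\chi_j|\le1.2\,|\xi_i-\xi_j|$. Hence
\[
|w_i\chi_i-w_j\chi_j|\le1.2\min(w_i,w_j)\,|\xi_i-\xi_j|+0.054\,|n_i-n_j| .
\]
Also $w_i^2\chi_i^TM_i\chi_i=\omega_i^2\xi_i^TN_i\xi_i$. Thus $\|w\chi\|\le1.2\,\cQ(\xi)^{1/2}+0.054\,\|n\|$. Since $n^+=n+w\chi$, the proof is complete.
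\end{proof}

For an exact step with fixed anchoring, \eqref{quad} reads $\eta(n^+)\le15\,\eta(n)^2$. The hypothesis $\eta(n)\le1/50$ can be checked by one scalar solve with $\Delta$.

\section{A strategy for continuation parameter selection}\label{sec4}

Theorem~\ref{th1} allows each anchored director to move a fixed hyperbolic distance in every step. We therefore keep the applied field at its final strength, start from the uniform state $n=e$, and let the anchoring descend towards its prescribed value. For planar anchoring, this amounts to a pretilt that decays geometrically.

For a unit vector $n=(x;w)\neq-e$, let $p=x/(1+w)$ be its stereographic coordinate, so that $w\ge0$ if and only if $|p|\le1$. For $\tau\ge0$, define
\[
\Phi_\tau(n)=\frac{(2\tau p;\ 1-\tau^2|p|^2)}{1+\tau^2|p|^2},\qquad
\vartheta_\tau(n)=\frac{\tau(1+|p|^2)}{1+\tau^2|p|^2}.
\]
The map $\Phi_\tau$ multiplies $p$ by $\tau$ and multiplies $x$ by $\vartheta_\tau(n)$. The formula for the chordal distance in stereographic coordinates gives
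\[
|\Phi_\tau(n)-\Phi_\tau(\tilde n)|^2=\vartheta_\tau(n)\vartheta_\tau(\tilde n)\,|n-\tilde n|^2 .
\]
Now $\vartheta_\tau\le1$ if $\tau\le1$ and $|p|\le1$, while $\vartheta_\tau\le\tau$ if $\tau\ge1$. Hence, for $0<\tau\le1$ and every field of unit vectors with $w\ge0$,
\begin{equation}\label{moeb}
\cE(\Phi_\tau(n))\le\cE(n),\qquad \cE(\Phi_{1/\tau}(n))\le\tau^{-2}\cE(n).
\end{equation}
We choose $\tau_k=\tanh(k/68)$ for every problem.

\medskip
\noindent\textbf{Algorithm 2.} \textit{Minimization of $\cE$, with given integers $k_1,k_2\ge1$}\\[1mm]
1. Set $n_i=e$ at all nodes;\\
2. For $k=0,\dots,k_1-1$, apply Algorithm 1 with the increments \eqref{inverse} that take $\Phi_{\tau_k}(g_j)$ to $\Phi_{\tau_{k+1}}(g_j)$, $j\in\cJ$;\\
3. Apply Algorithm 1 another $k_2$ times, with zero increments on $\cJ$;\\
4. Return $\hat n=\Phi_{1/\tau_{k_1}}(n)$.

\begin{theorem}\label{th2}
Let the graph, the matrices $M_i$ and the anchoring be as in Section~\ref{sec2}; in particular, $a_{ij}\ge0$, $M_i\succeq0$, $M_ie=0$ and $e^Tg_j\ge0$. Let $0<\eps\le1$ and
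\[
k_1=\lceil34\ln(8/\eps)\rceil,\qquad k_2=\lceil\log_2k_1\rceil+1 .
\]
Then Algorithm 2 solves $k_1+k_2$ systems \eqref{newton}, each with $A\succ0$ and $BB^T=I$, and returns an admissible field with
\[
\cE(\hat n)\le(1+\eps)\,\cE_* .
\]
\end{theorem}

\begin{proof}
All iterates are positive by Lemma~\ref{l2}, so Lemma~\ref{l1} applies to every system. The output is admissible by construction.

\medskip
\noindent\textbf{Step 1: the iterates stay in the region of quadratic convergence.}
For a point $g$ of the closed upper hemisphere, with stereographic coordinate $p$, let $\Xi_k(g)$ be the increment \eqref{inverse} from $\Phi_{\tau_k}(g)$ to $\Phi_{\tau_{k+1}}(g)$. The corresponding value of $s$ is
\[
s=\frac{2(\tau_{k+1}-\tau_k)^2|p|^2}{(1-\tau_k^2|p|^2)(1-\tau_{k+1}^2|p|^2)}\le2\sinh^2\tfrac1{68}=\cosh\tfrac1{34}-1 .
\]
Thus $|\Xi_k(g)|\le\sinh(1/34)<0.03$. The initial field has $R=0$. If $\eta(n)\le0.02$, then Theorem~\ref{th1} with $\eta=0.02$ and $\delta=0.03$ gives
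\begin{equation}\label{invariant}
\eta(n^+)\le3(0.0025+0.004)=0.0195 .
\end{equation}
Hence $\eta(n)\le1/50$ throughout line 2.

\medskip
\noindent\textbf{Step 2: a crude bound for $\Sigma$ in terms of $\cE_*$.}
Let $Z_k$ be the value of $\|n\|^2+\Sigma(n)$ after $k$ steps, so that $Z_0=0$. Consider the step of line 2 with index $k$. Write $\xi=\xi^0+\xi^1$, where $\xi^1$ is the Newton increment for zero data on $\cJ$. Theorem~\ref{th1} gives $|\xi^1|\le\eta(n)$, and so
\begin{equation}\label{decr}
\cQ(\xi^1)=-\sum_{i\in\cI}R_i^T\xi_i^1\le\eta(n)\,\Sigma(n).
\end{equation}
On $\cI$, the vector $\Delta\xi^0+N\xi^0$ is parallel to $n$. Therefore $\xi^0$ is $\cQ$-orthogonal to every tangent field that vanishes on $\cJ$. It follows that $\cQ(\xi)=\cQ(\xi^0)+\cQ(\xi^1)$. It also follows that $\cQ(\xi^0)\le\cQ(\tilde\xi)\le\|\tilde\xi\|^2$ for every tangent field $\tilde\xi$ equal to $\xi$ on $\cJ$. We take
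\[
\tilde\xi_i=(I-n_in_i^T)\,\Xi_k(n_i^*),
\]
where $n^*$ is a minimizer with $w^*\ge0$.

On the closed upper hemisphere, $\Phi_{\tau_k}$ and $\Phi_{\tau_{k+1}}$ are $1$-Lipschitz, and their last components are at least $t=1/\cosh((k+1)/34)$. By \eqref{inverse} and the product rule for Lipschitz constants, $\Xi_k$ is Lipschitz with constant
\[
(2t^{-1}+2t^{-2})+(4t^{-2}+4t^{-3})\le12\,t^{-3}.
\]
The first $d$ components of $\Xi_k(n_i^*)$ equal $x_i^*$ times a scalar of modulus at most $t^{-1}$. Hence $\|\Xi_k(n^*)\|\le12\,t^{-3}\|n^*\|$. Using $|\Xi_k|\le0.03$ and $\|n_in_i^T-n_jn_j^T\|_2\le2|n_i-n_j|$, we obtain
\[
\|\tilde\xi\|\le12\,t^{-3}\|n^*\|+0.06\,\|n\| .
\]
Since $t^{-6}\le1.2^{k+1}$, this and \eqref{decr} give $\cQ(\xi)\le576\cdot1.2^{k+1}\cE_*+0.02\,Z_k$. By \eqref{aux},
\[
Z_{k+1}\le2.25\,Z_k+7\cQ(\xi)\le2.4\,Z_k+4032\cdot1.2^{k+1}\cE_* .
\]
Thus $\Sigma(n)\le Z_{k_1}\le4032\cdot2.4^{k_1}\cE_*$ at the end of line 2.

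\medskip
\noindent\textbf{Step 3: the final steps.}
In line 3, Theorem~\ref{th1} applies with $\delta=0$ and $\sigma=\eta=\eta(n)$. Together with \eqref{decr}, it gives
\[
\eta(n^+)\le15\,\eta(n)^2,\qquad \Sigma(n^+)\le8\,\eta(n)\,\Sigma(n).
\]
After $j$ such steps, $15\,\eta(n)\le0.3^{2^j}$. Hence line 3 multiplies $\Sigma$ by at most $0.3^{2^{k_2}-1}\le0.3^{2k_1-1}$. Since $k_2\le k_1$, the last iterate has $w\ge1.052^{-2k_1}$.

Apply \eqref{gap} with $\tilde n=\Phi_{\tau_{k_1}}(n^*)$, whose energy is at most $\cE_*$ by \eqref{moeb}. Since $k_1\ge71$,
\[
\cE(n)-\cE_*\le\frac{8064}{0.3}\big(1.052^4\cdot0.09\cdot2.4\big)^{k_1}\cE_*\le26880\cdot0.27^{k_1}\cE_*\le2^{-k_1}\cE_* .
\]
Put $q=\exp(-k_1/34)\le\eps/8$. Then $\tau_{k_1}=(1-q)/(1+q)$ and $2^{-k_1}\le q$. By \eqref{moeb} and $q\le1/8$,
\[
\cE(\hat n)\le\frac{(1+q)^3}{(1-q)^2}\,\cE_*\le(1+8q)\,\cE_*\le(1+\eps)\,\cE_* ,
\]
which completes the proof.
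\end{proof}

\begin{remark}
Theorem~\ref{th2} also applies to anchoring that lies in no hemisphere, at the price of a relaxation. Consider the minimization of \eqref{energy} over unit vectors $x_i\in\R^d$, with arbitrary unit anchoring vectors and arbitrary positive semidefinite $d\times d$ matrices $M_i$. In the elastic term and in the constraints, replace each product $x_i^Tx_j$ by $x_i^Tx_j+Y_{ij}$, where $Y\succeq0$. For $M_i=0$, this is the usual semidefinite relaxation. Writing $Y$ as a Gram matrix and folding, we see that it suffices to take $Y=ww^T$. The relaxation is therefore our problem in $\R^{d+1}$, with anchoring on the equator. It is solved to relative accuracy $\eps$ in $O(\log(8/\eps))$ Newton steps, with no factor $\sqrt l$.
\end{remark}

We conclude this section with the total cost. A symmetric block matrix $H$ is \emph{block diagonally dominant} if $H_{ii}\succeq\big(\sum_{j\ne i}\|H_{ij}\|_2\big)I$ for all $i$. We use the following result of Kyng et al., whose algorithm is randomized.

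\begin{lemma}[{\cite[Theorem 1.2]{KLPSS}}]\label{l3}
Let $H$ be nonsingular and block diagonally dominant, with $l$ block rows and $m$ nonzero blocks of fixed size. After $O(m\log l+l\log^{2+o(1)}l)$ work, a system with matrix $H$ can be solved to relative error $\eps$ in the $H$-norm with $O((m+l\log^{1+o(1)}l)\log(1/\eps))$ work.
\end{lemma}

\begin{theorem}\label{th3}
In the setting of Theorem~\ref{th2}, let $d$ be fixed and let $m$ be the number of nodes and edges. Suppose that the nonzero weights lie in $[1/W,W]$ and that $\|M_i\|_2\le W$. Put $\Lambda=\ln(32\,mW/\eps)$. Then a randomized algorithm finds an admissible field with $\cE(\hat n)\le\cE_*+\eps$ in an expected number $O(m\Lambda^4)$ of arithmetic operations and square roots.
\end{theorem}

\begin{proof}
Run Algorithm 2 with $k_1=k_2=\lceil34\Lambda\rceil$, and solve each system so accurately that $\varsigma\le\varsigma_0=10^{-4}\cdot0.3^{k_1}$. As in \eqref{invariant}, $\eta(n)\le0.0198$ throughout line 2. In line 3, \eqref{quad} gives $\eta(n^+)\le0.3\,\eta(n)+3.3\,\varsigma_0$. Hence the last iterate has $\eta(n)\le0.3^{k_1}$. Summing $\Delta(G\rho)=\rho$ over $\cI$, we obtain
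\[
\Sigma(n)=\sum_{i\in\cI,\,j\in\cJ}c_{ij}(G\rho)_i\le mW\eta(n).
\]
Let $q=\exp(-k_1/34)\le\eps/(32\,mW)$. By \eqref{gap}, used as before,
\[
\cE(n)-\cE_*\le2mW(1.052^4\cdot0.3)^{k_1}\le2mWq\le\eps/16 .
\]
Since $\cE_*\le2mW$, it follows that $\cE(\hat n)\le(1+8q)(\cE_*+\eps/16)\le\cE_*+\eps$.

We solve \eqref{scaled} by the nullspace method \cite{RG}. Let the columns of $P_i$ be an orthonormal basis of $n_i^\perp$. The reduced matrix has blocks
\[
H_{ii}=\Big(\sum_{j\ne i}c_{ij}\Big)I+P_i^TN_iP_i,\qquad H_{ij}=-c_{ij}P_i^TP_j ,
\]
so it is block diagonally dominant. The smallest eigenvalues of $H$ and of $\Delta$ on $\cI$ are at least $l^{-2}$ times the smallest nonzero $c_{ij}$. Since $w\ge1.052^{-2k_1}$, the norms of $H$, $H^{-1}$, $G$ and the right-hand side are all at most $\exp(O(\Lambda))$. A relative error $\exp(-O(\Lambda))$ therefore ensures $\varsigma\le\varsigma_0$. By Lemma~\ref{l3}, such a solve costs $O(m\Lambda^3)$. A failed solve is detected from its residual and repeated. There are $O(\Lambda)$ steps, and the result follows.
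\end{proof}

\section{Coupling with the electric potential}\label{sec5}

We now let the potential respond to the director. The electric term is evaluated by vertex quadrature. Thus each quadrature point $t$ consists of a cell and one of its vertices $i(t)$, and has a weight $h_t>0$. We write $x_t=x_{i(t)}$.

Let $U=U^0+\phi$, where $U^0$ is the discrete harmonic extension of the electrode values and $\phi$ vanishes on the electrodes. Put
\[
E_t=(\nabla U)_t,\qquad \langle\phi,\psi\rangle=\hat\alpha^2\sum_th_t(\nabla\phi)_t^T(\nabla\psi)_t,\qquad |\phi|_1^2=\langle\phi,\phi\rangle .
\]
The mesh is connected and has at least one electrode node, so $|\cdot|_1$ is a norm. We write the permittivity as $(\hat\beta+1)I-S(x)$. Here $S(x)$ is a symmetric matrix whose entries are quadratic forms in $x$, and $0\preceq S(x)\preceq|x|^2I$. After subtracting the energy of the uniform state $(e,U^0)$, the discrete functional is
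\begin{equation}\label{coupled}
\cF(n,\phi)=\cE_\phi(n)-\frac{\hat\beta+1}2|\phi|_1^2,\qquad
\cE_\phi(n)=\frac12\sum_{\{i,j\}}a_{ij}|n_i-n_j|^2+\frac{\hat\alpha^2}2\sum_th_tE_t^TS(x_t)E_t .
\end{equation}
For fixed $\phi$, the energy $\cE_\phi$ has the form \eqref{energy}. For fixed $n$, the function $-\cF(n,\cdot)$ is quadratic, and its Hessian with respect to $\langle\cdot,\cdot\rangle$ lies between $\hat\beta I$ and $(\hat\beta+1)I$. We seek the minimum $\cH_*$, over admissible fields, of
\[
\cH(n)=\max_\phi\cF(n,\phi)\ge\cF(n,0)\ge0 .
\]

The following iteration uses the two kinds of subsystem that occur in block triangular preconditioners for \eqref{dsp}, such as those of \cite{BB2,MSA}. One is a saddle point system for the director, and the other is a scalar system for the potential.

\medskip
\noindent\textbf{Algorithm 3.} \textit{Minimization of $\cH$, with given $\mu>0$ and $0<\eps\le1$}\\[1mm]
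Set $L=\hat\beta+1+\mu$, $\kappa=L/\hat\beta$ and $\phi^{(0)}=0$. For $k=0,1,\dots,\lceil\kappa\ln(8\kappa^2/\eps)\rceil$:\\
1. Compute $n^{(k)}$ by applying Algorithm 2 to $\cE_{\phi^{(k)}}$, with relative accuracy $\eps/(50\kappa^3)$;\\
2. Compute the gradient $z^{(k)}$ of $\cF(n^{(k)},\cdot)$ at $\phi^{(k)}$ with respect to $\langle\cdot,\cdot\rangle$ (one Poisson solve);\\
3. Set $\phi^{(k+1)}=\phi^{(k)}+z^{(k)}/L$.\\
Return the last $n^{(k)}$.
\medskip

By Theorem~\ref{th2}, the total number of linear solves is
\begin{equation}\label{count}
O\big(\kappa\log^2(2\kappa/\eps)\big),
\end{equation}
with an absolute constant. The next lemma adapts a standard argument for gradient methods, in the form that needs a quadratic bound only about the optimum; cf.\ \cite{GTD}.

\begin{lemma}\label{l4}
Let $n^*$ be admissible, and let $\phi^*$ maximize $\cF(n^*,\cdot)$. Suppose that, for all admissible $n$,
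\begin{equation}\label{growth}
\cF(n,\phi^*)-\cF(n^*,\phi^*)\ge\frac{\hat\alpha^2}{2\mu}\sum_th_t\big|(S(x_t)-S(x_t^*))E_t^*\big|^2 .
\end{equation}
Then $\cH_*=\cH(n^*)$, and the output $n$ of Algorithm 3 satisfies $\cH(n)\le(1+\eps)\cH_*$.
\end{lemma}

\begin{proof}
The first claim follows from $\cH(n)\ge\cF(n,\phi^*)\ge\cF(n^*,\phi^*)=\cH(n^*)$. Since $\phi^*$ is stationary for $\cF(n^*,\cdot)$, the derivative of $\cF(n,\cdot)$ at $\phi^*$ in a direction $\psi$ equals
\[
\hat\alpha^2\sum_th_t(\nabla\psi)_t^T(S(x_t)-S(x_t^*))E_t^* .
\]
Young's inequality and \eqref{growth} therefore give, for all admissible $n$ and all $\psi$,
\begin{equation}\label{lower}
\cF(n,\phi^*+\psi)\ge\cH_*-\tfrac L2|\psi|_1^2 .
\end{equation}

Put $b_k=\frac{\hat\beta}2|\phi^{(k)}-\phi^*|_1^2$ and $\eps_k=\eps\,\cE_{\phi^{(k)}}(n^*)/(50\kappa^3)$. By Theorem~\ref{th2} and strong concavity,
\begin{equation}\label{upper}
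\cF(n^{(k)},\phi^{(k)})\le\cF(n^*,\phi^{(k)})+\eps_k\le\cH_*-b_k+\eps_k .
\end{equation}
Use \eqref{lower} with $n=n^{(k)}$ and $\psi=-z^{(k)}/L$, and bound its left side from above by the tangent plane at $\phi^{(k)}$. With \eqref{upper}, this yields
\[
\langle z^{(k)},\phi^*-\phi^{(k)}\rangle\ge\frac{|z^{(k)}|_1^2}{2L}+b_k-\eps_k .
\]
Expanding $|\phi^{(k)}+z^{(k)}/L-\phi^*|_1^2$, we obtain
\begin{equation}\label{rec}
b_{k+1}\le(1-1/\kappa)\,b_k+\eps_k/\kappa .
\end{equation}

From $0\le\cF(n^*,0)\le\cH_*-b_0$ we have $b_0\le\cH_*$. If $b_k\le\cH_*$, then
\[
\cE_{\phi^{(k)}}(n^*)\le\cH_*+\tfrac{\hat\beta+1}2|\phi^{(k)}|_1^2\le\cH_*+2\kappa(b_k+b_0)\le5\kappa\cH_* ,
\]
so that $\eps_k\le\eps\cH_*/(10\kappa^2)$. By induction, \eqref{rec} gives $b_k\le\cH_*$ for all $k$, and then
\[
b_k\le\big(\exp(-k/\kappa)+\eps/(10\kappa^2)\big)\cH_* .
\]
Finally, strong concavity, \eqref{upper} and $z^{(k)}=L(\phi^{(k+1)}-\phi^{(k)})$ give
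\[
\cH(n^{(k)})\le\cF(n^{(k)},\phi^{(k)})+\frac{|z^{(k)}|_1^2}{2\hat\beta}
\le\cH_*+\eps_k+2\kappa^2(b_k+b_{k+1})
\le\Big(1+\frac\eps2+4\kappa^2\exp(-k/\kappa)\Big)\cH_* .
\]
For the last index, the right side is at most $(1+\eps)\cH_*$.
\end{proof}

We apply this lemma to two problems.

\begin{example}[The one-dimensional cell]\label{ex1}
Discretize \eqref{model} by linear elements with vertex quadrature on any partition of $[0,1]$, and suppose that $w(0),w(1)\ge0$. This is \eqref{coupled} with $d=2$, scalar $E_t$ and $S(x)=|x|^2$. It includes the twisted cell in the off-state, in the on-state and at the threshold.
\end{example}

\begin{theorem}\label{th4}
In Example~\ref{ex1}, for every mesh and all $\hat\alpha,\hat\beta>0$, Algorithm 3 with $\mu=8$ returns an admissible director field with $\cH(n)\le(1+\eps)\cH_*$. The number of linear solves is given by \eqref{count} with $\kappa=1+9/\hat\beta$, and each of them costs $O(l)$ operations. Moreover, there is a global minimizer $n^*=(x^*;w^*)$ such that
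\[
\sum_th_t|x_t-x_t^*|^2\le4\,(1+1/\hat\beta)^2\,\hat\alpha^{-2}\,\eps\,\cH_* .
\]
\end{theorem}

\begin{proof}
Given admissible fields $n$ and $\tilde n$, consider the unit vectors
\[
\Big(\frac{x_i+\tilde x_i}2;\ \frac{x_i-\tilde x_i}2;\ \frac{w_i}{\sqrt2};\ \frac{\tilde w_i}{\sqrt2}\Big).
\]
Their elastic energy is the mean of the elastic energies of $n$ and $\tilde n$. Folding all but the first block gives an admissible field $\bar n$ with $\bar x=(x+\tilde x)/2$ and $\bar w\ge0$. It satisfies
\begin{equation}\label{mid}
\cF(\bar n,\phi)\le\frac{\cF(n,\phi)+\cF(\tilde n,\phi)}2-\frac{\hat\alpha^2}8\sum_th_tE_t^2|x_t-\tilde x_t|^2 .
\end{equation}
Thus, on admissible fields with $w\ge0$, the functional $\cF$ is a continuous convex function of $x$, which ranges over a product of closed discs. It is concave in $\phi$, and its maximizers in $\phi$ lie in a fixed ball. By the minimax theorem, it has a saddle point $(n^*,\phi^*)$.

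Apply \eqref{mid} with $\tilde n=n^*$ and $\phi=\phi^*$, and use $\cF(\bar n,\phi^*)\ge\cF(n^*,\phi^*)$. For every admissible $n$, we obtain
\begin{equation}\label{strong}
\cF(n,\phi^*)-\cF(n^*,\phi^*)\ge\frac{\hat\alpha^2}4\sum_th_t(E_t^*)^2|x_t-x_t^*|^2 .
\end{equation}
Since $|S(x)-S(x^*)|\le2|x-x^*|$, condition \eqref{growth} holds with $\mu=8$, and Lemma~\ref{l4} applies.

By stationarity in $\phi$, the product of $E^*$ and the mean permittivity is the same in every cell. The permittivity lies in $[\hat\beta,\hat\beta+1]$, and $E^*$ has mean value $1$. Hence $E_t^*\ge\hat\beta/(\hat\beta+1)$. The error bound now follows from \eqref{strong}, whose left side is at most $\cH(n)-\cH_*$. Finally, the Poisson matrix is tridiagonal, and the reduced matrix $H$ is SPD and block tridiagonal.
\end{proof}

\begin{example}[Full electrostatics]\label{ex2}
On a mesh with nonnegative weights in two or three dimensions, consider
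\[
\frac12\int\Big[\,|\nabla x|^2-\hat\alpha^2\big(\hat\beta|\nabla U|^2+(x^T\nabla U)^2\big)\Big].
\]
The director is now the unit vector $x\in\R^3$, and the anchoring and the electrodes are arbitrary. We regard $\nabla U$ as a vector in $\R^3$. Take $d=3$ and $S(x)=|x|^2I-xx^T$, and append an auxiliary component $w$ that vanishes on $\cJ$. On fields with $w=0$, the functional \eqref{coupled} is the discretized physical one, up to a constant.
\end{example}

Let $(x^*,\phi^*)$ be a discrete equilibrium of Example~\ref{ex2}. This means that $n^*=(x^*;0)$ is admissible, that $\phi^*$ maximizes $\cF(n^*,\cdot)$, and that there are multipliers $\lambda_i^*$ with
\begin{equation}\label{equil}
(Kx^*)_i+\lambda_i^*x_i^*+M_i^*x_i^*=0,\qquad M_i^*=\hat\alpha^2\sum_{i(t)=i}h_tS(E_t^*),\qquad i\in\cI .
\end{equation}
Let $K^*$ be the scalar matrix of $K+\diag(\lambda^*)$ on $\cI$. The leading block of \eqref{dsp} at this equilibrium is $A^*=K^*\otimes I_3+\diag(M_i^*)$.

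\begin{theorem}\label{th5}
Suppose that an equilibrium of Example~\ref{ex2} satisfies
\begin{equation}\label{margin}
K^*\succ\gamma\,\diag\big((x_i^*)^TM_i^*x_i^*\big)
\end{equation}
for some $\gamma>0$. Then $A^*\succ0$, and $x^*$ is a global minimizer. The output $(x;w)$ of Algorithm 3 with $\mu=1+1/\gamma$ satisfies
\[
(x-x^*)^TA^*(x-x^*)+w^TK^*w\le2\,\eps\,\cH_* .
\]
The number of linear solves is given by \eqref{count} with $\kappa=1+(2+1/\gamma)/\hat\beta$.
\end{theorem}

\begin{proof}
Condition \eqref{margin} gives $K^*\succ0$, and hence $A^*\succ0$. Let $n=(x;w)$ be admissible and put $v=x-x^*$. By \eqref{lagr}, \eqref{equil} and \eqref{margin},
\begin{align}
\cF(n,\phi^*)-\cF(n^*,\phi^*)&=\tfrac12v^TA^*v+\tfrac12w^TK^*w\label{exact}\\
&\ge\frac{\hat\alpha^2}2\sum_th_t\big(|v_t\times E_t^*|^2+\gamma|v_t|^2|x_t^*\times E_t^*|^2\big).\notag
\end{align}
Since $S(x)E=x\times(E\times x)$, we have
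\[
(S(x)-S(x^*))E=x\times(E\times v)+v\times(E\times x^*).
\]
As $|x|\le1$, the squared length of this vector is at most
\[
(1+1/\gamma)\big(|v\times E|^2+\gamma|v|^2|x^*\times E|^2\big).
\]
Thus \eqref{growth} holds with $\mu=1+1/\gamma$. The assertions follow from Lemma~\ref{l4} and \eqref{exact}.
\end{proof}

\begin{remark}
The margin $\gamma$ need not decay as the voltage grows. Suppose that all $E_t^*$ are parallel to one unit vector $b$, and that $b^Tx_i^*>\gamma$ at all nodes. Put $u_i=b^Tx_i^*-\gamma\in(0,1]$. Since $M_i^*b=0$ and $(x_i^*)^T(Kx^*)_i\ge0$, Eq.~\eqref{equil} gives
\[
(Ku)_i+\lambda_i^*u_i=-\gamma\lambda_i^*\ge\gamma\big((x_i^*)^TM_i^*x_i^*\big)u_i .
\]
The argument of Lemma~\ref{l1}, with $u$ in place of $w$, then yields \eqref{margin} for every $\hat\alpha$.
\end{remark}

\section{Conclusion}\label{sec6}

We constructed a Lagrange--Newton iteration whose region of quadratic convergence, measured by $\eta$, has the same size on every graph with nonnegative weights. Continuation in the anchoring then gives the ground state in a prescribed field of fixed direction, for anchoring in the corresponding closed hemisphere, in a number of saddle point solves that depends on the accuracy alone. For the coupled model \eqref{model} with fixed $\hat\beta$ and such anchoring, the whole nonlinear problem is solved in $O(l\log^2(2/\eps))$ operations, uniformly in the voltage. Every director system that occurs has an SPD leading block, although this property can fail at the solution itself.

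The results are theoretical. We report no numerical experiments, and the constants have not been optimized. Unequal elastic constants and negative edge weights are not covered. For full electrostatics, we do not know whether \eqref{margin} can be replaced by a comparable margin on $A^*$ alone.

\end{document}
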